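# A one-exchange proof of Zaffalon's common-pattern theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of a finite connected graph are only known to lie in given sets, its edges are partially ordered, and several trees can be the maximum spanning tree. Assuming that the weights can realize every total order extending the partial one, Zaffalon proved that an edge lies in all these trees iff it dominates some edge of every cycle through it. His argument uses two different exchanges of edges, one for each implication, and takes the uniqueness of the tree for a total order from Kruskal's algorithm. This paper gives a self-contained proof of the full theorem that uses one exchange, refers to no algorithm, and obtains uniqueness as a by-product. The argument also covers the later version by Zaffalon and Hutter, which allows equal and logically dependent weights under the analogous assumption.

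## 1 Introduction

Suppose that we want a spanning tree of maximum weight, but that each edge comes with a set of possible weights. Which edges are sure to be in the tree? Zaffalon [9] met this question when inferring the dependency trees of Chow and Liu [1] from imprecise values of mutual information. He called the sure edges the *common pattern* and characterized them by a condition on cycles ([9], Theorem 1). The correctness of his inference procedure rests on that theorem.

The aim here is to prove the theorem more simply. The original proof argues twice that a tree can be improved: once by removing an edge and reconnecting the pieces, and once by adding an edge and breaking the resulting cycle. The first exchange turns out to be enough. It places the maximum tree inside a set of edges that visibly has no cycles, and a spanning tree cannot be a proper subset of such a set.

Section 2 fixes the terminology and Section 3 contains the whole proof. Section 4 treats the version of the theorem given by Zaffalon and Hutter [10]. Section 5 compares the proof with the earlier ones.

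The ingredients are classical. The exchange that I keep is the usual proof of the cycle property, or red rule [2, 7], and it is also one of the two in [9]. It is well known that deleting the worst edge of every cycle leaves the optimal tree. The remark that what is left has no cycles appears, for instance, in Lyons, Peres and Schramm ([5], Section 2). Testing an edge in its least favourable position is the order-theoretic form of the extreme scenarios of Yaman, Karaşan and Pınar [8]. My contribution is only the way these are combined. I know of no earlier proof of Zaffalon's theorem along these lines, although the part about a single total order may well be folklore.

## 2 Technical preliminaries

Throughout, G = (V, E) is a finite connected undirected graph without loops. Cycles are simple. Cycles and trees are identified with their sets of edges, and + and − denote the addition and removal of an edge. Two elementary properties of a spanning tree T are needed.

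- (a) If e ∈ T, then T − e has two components, each containing one endpoint of e. Adding any edge between them gives a spanning tree.
- (b) If e ∉ T, then T + e contains a cycle.

Each edge carries a non-empty set of real numbers, its possible weights. An edge e *dominates* an edge f if every possible weight of e exceeds every possible weight of f. This is a strict partial order on E.

An *extension* is a total order > on E such that e > f whenever e dominates f. Extensions exist: choose a possible weight for each edge and sort, breaking ties arbitrarily. A function w : E → ℝ *realizes* a total order if e > f implies w(e) > w(f).

## 3 Characterizing the common pattern

As in [9], assume that every extension is realized by some choice of possible weights. The *tree of an extension* is the spanning tree of maximum total weight under such a choice. The proof below shows that it is unique and independent of the choice. The *common pattern* is the set of edges that belong to the tree of every extension.

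**Theorem 1** (Zaffalon [9]) *Under the assumption above, the common pattern consists exactly of the edges e such that every cycle through e includes an edge that e dominates.*

**Proof.**

Fix an extension, any real weights that realize it, and a spanning tree T of maximum weight. Let K be what remains of E when the least edges of all the cycles of G are deleted. Then T ⊆ K. Indeed, if e ∈ T were the least edge of a cycle C, the path C − e would have an edge f between the two components of T − e, and by (a) T − e + f would be a heavier spanning tree. But K contains no cycle, since every cycle has lost an edge. Hence, by (b),

$$T = K. \tag{1}$$

So e is outside the common pattern iff some extension makes e the least edge of some cycle. For a given cycle C through e, such an extension exists iff e dominates no edge of C. Necessity is immediate. For sufficiency, take any extension and move e and all the edges it dominates to the bottom, keeping their relative order. By transitivity a moved edge dominates only moved edges, so the result is an extension. In it e is the least edge of C, being the only edge of C that was moved. ∎

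The set K is defined from the total order alone. Thus (1) also proves that the tree of an extension is unique and does not depend on the weights that realize it.

## 4 The case of equal or dependent weights

This section is not needed for Theorem 1. It shows that the same proof gives the later formulation ([10], Theorem 2).

Let W be any non-empty set of functions E → ℝ. Now say that e dominates f if w(e) > w(f) for all w ∈ W, and define extensions accordingly. Say that a total order *sorts* w if e > f implies w(e) ≥ w(f).

**Proposition 2** *Assume that every extension sorts some w ∈ W. Then an edge e belongs to every maximum spanning tree of every w ∈ W iff every cycle through e includes an edge that e dominates.*

**Proof.**

The second paragraph of the proof of Theorem 1 applies to any strict partial order on E. It therefore suffices to show that the trees in the statement are exactly the sets K of the extensions.

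Take an extension and a function w ∈ W that it sorts. Let r(e) be the number of edges below e. For every ε > 0 the weights w + εr realize the extension, so K is their maximum spanning tree by (1). Letting ε tend to 0 shows that K is maximum for w.

Conversely, let T be maximum for some w ∈ W. Order the edges by w, breaking ties in favour of the edges of T and otherwise arbitrarily. This is an extension. In the exchange that led to (1) we have e ∈ T, f ∉ T and f > e, which here forces w(f) > w(e). That argument therefore applies unchanged, and T = K. ∎

## 5 Comparing proofs

The table lists the steps of the original treatment and what becomes of them.

| Step | In [9] | In Section 3 |
|---|---|---|
| Exchange between the components of T − e | used | used |
| Exchange along the cycle of T + e | used | not needed |
| The tree is unique and depends only on the order | taken from Kruskal [4] | contained in (1) |
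| Some extension makes e the least edge of C | asserted | constructed |

The second and third steps are both replaced by the remark that every cycle has lost an edge, together with property (b), which [9] uses too. The optimality of T is invoked once.

The other routes that I know also need more. The proof in [10] keeps both exchanges. Merino and Soto ([6], Lemma 3.3) prove a closely related criterion for matroids with set-valued weights. They quote the red rule for one implication and exchange along a fundamental circuit for the other.

One could also quote (1) and keep only the second paragraph of the proof, but the work then lies in the source quoted. The usual derivation of (1) relies on the correctness of Kruskal's algorithm and on a description of the edges it rejects. Jukna and Seiwert ([3], Theorem 5) obtain the identity for matroids from a stronger lemma, which treats the elements inside and outside an optimal basis by separate exchanges. Lyons, Peres and Schramm [5] use cuts to prove that K is connected, and then state its optimality without proof. In Section 3, connectedness and optimality both come from the inclusion T ⊆ K.

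## 6 Conclusions

Both implications of Zaffalon's theorem, and the uniqueness statement on which its formulation relies, follow from one exchange and one rearrangement of a total order. The original proof was already brief, so the saving is in the number of arguments and prerequisites more than in the number of lines.

The proof also explains the form of the theorem. With a total order, the maximum spanning tree is what survives when every cycle loses its least edge. With a partial order whose extensions can all be realized, the common pattern is what survives when every cycle loses all its minimal edges.

## References

[1] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

[2] E. W. Dijkstra. On Dijkstra's Lemma and Kruskal's Algorithm. Manuscript EWD1273, E. W. Dijkstra Archive, University of Texas at Austin.

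[3] S. Jukna and H. Seiwert. Tropical Kirchhoff's formula and postoptimality in matroid optimization. arXiv:2009.07630, 2020.

[4] J. B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society*, 7:48–50, 1956.

[5] R. Lyons, Y. Peres and O. Schramm. Minimal spanning forests. *Annals of Probability*, 34(5):1665–1692, 2006.

[6] A. I. Merino and J. A. Soto. The minimum cost query problem on matroids with uncertainty areas. In *ICALP 2019*, LIPIcs 132, 2019. arXiv:1904.11668.

[7] R. E. Tarjan. *Data Structures and Network Algorithms*. SIAM, 1983.

[8] H. Yaman, O. E. Karaşan and M. Ç. Pınar. The robust spanning tree problem with interval data. *Operations Research Letters*, 29(1):31–40, 2001.

[9] M. Zaffalon. Robust discovery of tree-dependency structures. In *Proceedings of the Second International Symposium on Imprecise Probabilities and Their Applications*, Ithaca, NY, 2001.

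[10] M. Zaffalon and M. Hutter. Robust inference of trees. *Annals of Mathematics and Artificial Intelligence*, 45(1–2):215–239, 2005. arXiv:cs/0511087.
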